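\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tight Smoothed Bounds for Belief Propagation\\ for Minimum-Cost Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) solves every minimum-cost flow instance with a unique
optimum, but it can take pseudo-polynomially many iterations. Brunsch,
Cornelissen, Manthey, and R\"oglin (J.\ Graph Algorithms Appl., 2013) studied
networks with $n$ nodes, $m$ edges, and independent random costs of density at
most $\phi$. They placed the worst-case probability that more than $t$
iterations are needed between $\Omega(n\phi/t)$ and $O(n^2m\phi/t)$.

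We close this gap: the probability is $\Theta(\min\{1,n^2m\phi/t\})$. The lower
bound holds on simple graphs of every density, for all $t$ and all $\phi\ge1$.
In particular, with costs uniform on $[0,1]$, BP can need $\Omega(n^4)$
iterations with constant probability. We also improve the upper bound when the
capacities are small. For unit capacities it drops to $O(nm\phi/t)$. For bounded
capacities it drops to $O(nm\phi/t+(n^2m\phi/t)^2)$, and if parallel edges are
allowed, the second term is necessary already for capacity two.
\end{abstract}

\section{Belief Propagation}

Belief propagation (BP), which goes back to Pearl~\cite{Pearl}, applies the
dynamic programming recursion for trees to graphical models that need not be
trees. Its min-sum version is a simple distributed heuristic for optimization.
In the presence of cycles, it is known to be correct only for special classes of
problems. Matching and minimum-cost flow (MCF) are among them, and for these
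problems one can ask how many iterations BP really needs.

\subsection{Belief Propagation for Flow Problems}

Bayati, Shah, and Sharma~\cite{BSS} have proved that BP finds a unique
maximum-weight matching in a bipartite graph in pseudo-polynomially many
iterations. Sanghavi, Malioutov, and Willsky~\cite{SMW} have treated general
graphs whose linear relaxation has a unique and integral optimum.
Holldack~\cite{Holldack} has shown that the worst-case bound of Bayati et al.\ is
tight up to a constant factor, and has asked for similar lower bounds for other
problems.

Gamarnik, Shah, and Wei~\cite[Theorem~4.1]{GSW} have proved that BP finds a unique
min-cost flow within $O(n(1+L/\Delta))$ iterations. Here $L$ is the largest cost
of a simple path and $\Delta$ is the smallest cost of a cycle, both in the
residual network of the optimum.

\subsection{Smoothed Analysis}

Making $\Delta$ tiny requires precise control over the costs. Smoothed analysis,
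due to Spielman and Teng~\cite{ST}, limits this control. We use the same model
as Brunsch, Cornelissen, Manthey, and R\"oglin~\cite{BCMR}.
\begin{itemize}
\item An adversary chooses a network with $n$ nodes and $m$ edges, with integer
capacities and budgets.
\item The edge costs are independent. Each has a density on $[0,1]$ that is
chosen by the adversary and bounded by $\phi\ge1$.
\end{itemize}
For $\phi=1$, all costs are uniform on $[0,1]$. Let $\tau$ be the number of
iterations until BP has converged. Brunsch et al.\ have combined the bound of
Gamarnik et al.\ with an isolation lemma to prove, for every instance,
\begin{equation}\label{eq:old}
 \prob(\tau\ge t)=O(n^2m\phi/t).
\end{equation}
Their lower bound, which comes from matching instances, is $\Omega(n\phi/t)$ for
$t=\Omega(n\phi)$. The two bounds differ by a factor of $nm$. We are not aware
of a later improvement of either bound for MCF.

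\subsection{Our Results}

Our main result determines the worst-case tail probability for MCF up to a
constant factor. For all sufficiently large $n$, all $n\le m\le n^2$, all
$\phi\ge1$, and all $t\ge1$, it is
\[
 \Theta\bigl(\min\{1,\;n^2m\phi/t\}\bigr)
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:tight}). Thus the lower bound
improves by the full factor $nm$. The networks are simple, have polynomially
bounded capacities, and depend on neither $\phi$ nor $t$. With the stated
probability, none of the first $t$ estimates of BP is even a feasible flow.

Although \eqref{eq:old} is therefore optimal in general, it can be improved for
small capacities. Let $\bar u$ be one plus the average capacity. We prove
\[
 \prob(\tau>t)=O\Bigl(\frac{\bar u\,nm\phi}{t}
   +\Bigl(\frac{n^2m\phi}{t}\Bigr)^2\Bigr),
\]
and $\prob(\tau>t)=O(nm\phi/t)$ for unit capacities (Theorem~\ref{thm:upper}).
Compared with \eqref{eq:old}, this saves a factor of $n$ for unit capacities,
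and also for bounded capacities once $t\ge n^3m\phi$. The quadratic term is
attained with capacities at most two, if $\phi\ge16$ and parallel edges are
allowed (Theorem~\ref{thm:two}). We do not know whether the bound for unit
capacities is tight, and we do not address the tail bounds of~\cite{BCMR} for
matching.

As in~\cite{BCMR,Holldack}, BP is slow on our instances because an early error
has to be worked off along a cycle of almost zero cost. To reach $n^2m\phi$, we
need an error of size $\Omega(n)$ and a cycle with $\Omega(n)$ edges whose cost
is at most $\delta$ with probability $\Omega(m\phi\delta)$. These requirements
seem to conflict. The cycle is then one of many overlapping candidates, and the
other candidates tend to correct the error. We avoid this by putting all
candidates into a bipartite graph. There the messages split into two parity
classes that never interact, although every belief combines both. An additional
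cycle pushes the two classes apart by $\Omega(n)$ and then stops influencing
them.

\section{Definitions and Problem Statement}

\subsection{Min-Cost Flow Problem}

An instance of MCF is a directed graph without loops, with integer capacities
$u_e\ge0$, costs $c_e\in[0,1]$, and integer budgets at the nodes. We seek a
cheapest flow with $0\le f_e\le u_e$ whose net outflow at each node equals the
budget. Parallel edges are allowed unless the graph is called simple. As
in~\cite{GSW}, we assume that the instance is feasible and that all degrees are
at least two.

Subtracting a feasible integer flow turns the instance into a circulation
problem. The flow on $e$ then lies in an interval of length $u_e$ that has
integer endpoints and contains $0$. Conversely, shifting such intervals so that
they start at $0$ gives an MCF instance. The messages and estimates of BP are
merely shifted along, up to additive constants in the messages. We therefore
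work with circulations, and all circulations are understood to respect the
intervals. Almost surely, the optimal circulation $x^\star$ is unique and
integral.

Every edge gives two opposite \emph{arcs}. The forward arc $a$ inherits the
interval $I_a$, the cost $c_a$, and the flow $x_a$ of the edge. For its reverse
$\bar a$ we put $I_{\bar a}=-I_a$, $c_{\bar a}=-c_a$, and $x_{\bar a}=-x_a$. We
write $a'\prec a$, and call $a'$ a \emph{predecessor} of $a$, if $a'$ enters the
tail of $a$ and $a'\ne\bar a$. Flow conservation says that
$x_a=\sum_{a'\prec a}x_{a'}$. A \emph{walk} is a sequence
$a_1\prec a_2\prec\dots\prec a_k$, so walks never backtrack. It is a
\emph{cycle} if also $a_k\prec a_1$ and the heads are distinct. The \emph{mean}
of a cycle is its cost divided by its number of arcs.

An arc $a$ is \emph{residual} for $x$ if $x_a<\max I_a$. Given node potentials
$\pi$, the \emph{reduced cost} of $a=(v,w)$ is $c_a+\pi(v)-\pi(w)$. As
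in~\cite{GT}, $x$ is \emph{$\eps$-optimal}, for $\eps\ge0$, if some $\pi$ gives
every residual arc a reduced cost of at least $-\eps$. Optimal is the same as
$0$-optimal. In a network with at most $N$ nodes, we can always choose
\begin{equation}\label{eq:range}
 -(N-1)\le\pi(v)\le0\qquad\text{for all }v.
\end{equation}
Indeed, let $\pi(v)$ be the length, under the arc costs $c_a+\eps$, of a
shortest residual path that ends in $v$, the empty path included.

\subsection{Belief Propagation}

The algorithm of Gamarnik et al.~\cite{GSW} sends a function $\mu^t_a$ to the
head of each arc $a$ in iteration $t\ge1$. This message is $+\infty$ outside
$I_a$. For $y\in I_a$, initialization with zero messages gives
$\mu_a^1(y)=c_ay$, and
\[
 \mu^t_a(y)=c_ay+\min\Bigl\{\sum_{a'\prec a}\mu^{t-1}_{a'}(y_{a'})
   \Bigm|\sum_{a'\prec a}y_{a'}=y\Bigr\}\qquad(t\ge2).
\]
Every message is convex and piecewise linear on a compact domain that contains
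$0$. The \emph{belief} adds the contributions of both end nodes to the cost of
the edge:
\[
 B^t_a(y)=\mu^t_a(y)+\mu^t_{\bar a}(-y)-c_ay.
\]
Note that $B^t_{\bar a}(-y)=B^t_a(y)$. The \emph{estimate} in iteration $t$
assigns to each edge a minimizer of its belief. We let $\tau$ be the first
iteration from which on $x^\star_a$ is the unique minimizer of $B_a^t$ for all
$a$. All our bounds hold for every way of breaking ties.

\subsection{Supply Curves}

Instead of computation trees, we use the dual description of convex costs by
prices that is classical in network optimization~\cite{Rockafellar}. Let
$Y^t_a(p)$ be the largest minimizer of $\mu^t_a(y)-py$. This is the amount that
$a$ offers to its head at price $p$. Let $\clip_I(y)$ be the point of the
interval $I$ that is nearest to $y$.

\begin{lemma}\label{lem:rec}
We have $Y^1_a(p)=\max I_a$ for $p\ge c_a$ and $Y^1_a(p)=\min I_a$ for $p<c_a$.
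For $t\ge2$,
\begin{equation}\label{eq:rec}
 Y^t_a(p)=\clip_{I_a}\Bigl(\sum_{a'\prec a}Y^{t-1}_{a'}(p-c_a)\Bigr).
\end{equation}
In particular, every $Y^t_a$ is nondecreasing.
\end{lemma}

\begin{proof}
The case $t=1$ is clear. For $t\ge2$, first ignore the constraint $y\in I_a$.
Minimizing $\mu^t_a(y)-py$ then amounts to minimizing each
$\mu^{t-1}_{a'}(y_{a'})-(p-c_a)y_{a'}$ separately. So the largest minimizer is
the sum in \eqref{eq:rec}. The function is convex and its domain meets $I_a$.
Hence its largest minimizer on $I_a$ is obtained by clipping.
\end{proof}

\begin{lemma}\label{lem:est}
If $Y^t_a(p)\ge y$, $Y^t_{\bar a}(q)\le-y$, and $p<q+c_a$, then every minimizer
of $B^t_a$ is at least $y$.
\end{lemma}

\begin{proof}
Let $z<y$ with $B_a^t(z)<\infty$. By convexity,
$\mu^t_a(y)-py\le\mu^t_a(z)-pz$ and
$\mu^t_{\bar a}(-y)+qy\le\mu^t_{\bar a}(-z)+qz$. Adding these gives
$B^t_a(y)\le B^t_a(z)-(q+c_a-p)(y-z)<B^t_a(z)$.
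\end{proof}

The next lemma is a form of the augmenting path argument of~\cite{BSS,GSW}.

\begin{lemma}\label{lem:trace}
Let $x$ be any circulation, and let residual refer to $x$.
\begin{enumerate}[(a)]
\item Suppose $Y^t_a(p)>x_a$. Then $a$ is residual. If $t\ge2$, then
$Y^{t-1}_{a'}(p-c_a)>x_{a'}$ for some $a'\prec a$. Some residual walk with $t$
arcs ends with $a$ and costs at most $p$.
\item Suppose $Y^t_a(p)<x_a$. Then $\bar a$ is residual. If $t\ge2$, then
$Y^{t-1}_{a'}(p-c_a)<x_{a'}$ for some $a'\prec a$. Some residual walk with $t$
arcs starts with $\bar a$ and costs less than $-p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, the first claim follows from $Y^t_a(p)\in I_a$. The second
follows from \eqref{eq:rec} and $\sum_{a'\prec a}x_{a'}=x_a\in I_a$. The third
follows by induction on $t$. For $t=1$, we have $c_a\le p$ in (a) and
$c_{\bar a}<-p$ in (b). For $t\ge2$, take the walk for $a'$ and append $a$ or
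prepend $\bar a$, respectively.
\end{proof}

\section{Isolation Lemmas for Min-Cost Flows}

The isolation lemmas of~\cite{BV,RV,BCMR} control the cost of the cheapest
residual cycle. For our upper bounds we need two other quantities. The first is
the smallest mean of a residual cycle. It measures the stability of the optimum
when all costs change at once, and it corresponds to the parameter used for
matchings in~\cite{SMW}. Friedlander~\cite{Friedlander} has analyzed this
stability radius for $0/1$ polytopes under Gaussian noise. We need integer flows
and arbitrary bounded densities. Recall that $\bar u=\frac1m\sum_e(u_e+1)$.

\begin{lemma}\label{lem:mean}
The probability that $x^\star$ has a residual cycle of mean at most $\eps$ is at
most $2\eps\phi m\bar u$.
\end{lemma}

\begin{proof}
Number the edges $1,\dots,m$. For an integer circulation $x$, let
$R_x^0\subseteq\mathbb R^m$ be the set of cost vectors for which $x$ is the
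unique optimum. Let $R^i_x$ consist of the vectors that stay in $R_x^{i-1}$
whenever coordinate $i$ is changed by at most $\eps$. All these sets are convex.
Put $R^i=\bigcup_xR^i_x$. Then $\prob(c\in R^0)=1$.

Fix all costs except $c_i$. Along the resulting line, two circulations that
agree on edge $i$ have a constant cost difference. So the line meets at most
$u_i+1$ of the sets $R^{i-1}_x$. Each intersection is an interval, and it loses
length at most $2\eps$ when we pass to $R^i_x$. Hence
$\prob(c\in R^{i-1}\setminus R^i)\le2\eps\phi(u_i+1)$, and
$\prob(c\notin R^m)\le2\eps\phi m\bar u$.

If $c\in R^m$, then $x^\star$ remains the unique optimum when every cost changes
by at most $\eps$. This excludes a residual cycle of mean at most $\eps$, since
lowering the cost of each of its arcs by $\eps$ would make its cost nonpositive.
\end{proof}

The second quantity is the second-smallest reduced cost outside an optimal
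spanning forest.

\begin{lemma}\label{lem:forest}
Almost surely, we can choose a forest $F$ that consists of a spanning tree of
each component, and potentials $\pi$, such that all arcs of $F$ have reduced
cost zero and all residual arcs of $x^\star$ have nonnegative reduced cost. Each
edge outside $F$ has at most one residual arc. For every $\eta>0$, the
probability that two edges outside $F$ have reduced costs in $[-\eta,\eta]$ is
at most $8(m\phi\eta)^2$.
\end{lemma}

\begin{proof}
To remove degeneracy, widen the interval of edge $i$ by $3^{-i}$ at both ends.
Almost surely, the widened problem has a unique optimum $\tilde x$. Let $F$
consist of the edges on which $\tilde x$ lies strictly inside the widened
interval. Since $\tilde x$ is a vertex, $F$ is a forest. Every nonempty cut
contains an edge of $F$. Otherwise, the net flow across the cut would be an
integer plus a nonempty signed sum of distinct numbers $3^{-i}$, which is not
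zero. So $F$ spans every component. Let $\pi$ certify the optimality of
$\tilde x$. Both arcs of an edge of $F$ are residual for $\tilde x$, so their
reduced costs vanish.

Move the flow on each edge outside $F$ back to the corresponding original
endpoint, and restore flow conservation along $F$. The result is integral and
violates each original interval by less than $\sum_{i\ge1}3^{-i}=1/2$. Hence it
is feasible. Its residual arcs are also residual for $\tilde x$, so it is
optimal and equals $x^\star$.

For the probability bound, fix two edges $e,e'$ and one endpoint of each of
their widened intervals. Consider the widened problem with the flows on $e$ and
$e'$ fixed to these endpoints. If it is feasible, its optimum is almost surely
unique and does not depend on $c_e$ or $c_{e'}$. If $\tilde x$ takes these two
values, then it equals this optimum. Thus the other costs determine the only
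possible $F$, and with it all potential differences within a component. Both
$c_e$ and $c_{e'}$ must then fall into fixed intervals of length $2\eta$. A
union bound gives $4\binom m2(2\eta\phi)^2\le8(m\phi\eta)^2$.
\end{proof}

\section{Upper Tail Bounds}

If BP is slow, then there is a long and cheap residual walk. Such a walk either
winds around one cycle most of the time or uses two cheap edges outside $F$.

\begin{theorem}\label{thm:upper}
For every instance and every integer $t\ge1$,
\[
 \prob(\tau>t)\le\frac{8\bar u\,nm\phi}{t}
   +2^{11}\Bigl(\frac{n^2m\phi}{t}\Bigr)^2 .
\]
If all capacities are at most one, then $\prob(\tau>t)\le16nm\phi/t$.
\end{theorem}

\begin{proof}
Both bounds are trivial for $t<8n$, so let $t\ge8n$. If $\tau>t$, then there are
$t'\ge t$ and an arc $a$ such that $B^{t'}_a$ has a minimizer below $x^\star_a$.
By Lemma~\ref{lem:est} with $p=0$ and $q=2$, we have $Y^{t'}_a(0)<x^\star_a$ or
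$Y^{t'}_{\bar a}(2)>x^\star_{\bar a}$. Lemma~\ref{lem:trace} yields a residual
walk with $t'$ arcs and cost at most $2$. The potentials of
Lemma~\ref{lem:forest} vary by at most $n-1$ within a component, and reduced
costs of residual arcs are nonnegative. So the first $t$ arcs form a residual
walk $W$ of reduced cost at most $2n$.

Suppose first that all capacities are at most one. Then no edge has two residual
arcs. Hence $W$ decomposes into cycles and a path with fewer than $n$ arcs. The
cycles have at least $t/2$ arcs in total, so one of them has mean at most
$4n/t$. Lemma~\ref{lem:mean} with $\bar u\le2$ proves the second bound.

In general, put $\eta=16n^2/t$. Except with probability $8(m\phi\eta)^2$, at
most one residual arc $a_0$ outside $F$ has reduced cost at most $\eta$. Delete
from $W$ all occurrences of arcs of reduced cost greater than $\eta$. There are
at most $t/(8n)$ of them, and the remaining pieces use only $F$ and $a_0$. Since
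$W$ does not backtrack, every stretch inside $F$ is a simple path. Between two
consecutive occurrences of $a_0$, a piece must therefore follow the cycle $C$
that $a_0$ closes in $F$. So all but at most $2n-1$ arcs of a piece belong to
complete traversals of $C$. Including the deleted arcs, at most
$2n(t/(8n)+1)\le t/2$ arcs of $W$ lie outside such traversals. Thus $C$ exists
and has mean at most $4n/t$. Lemma~\ref{lem:mean} completes the proof.
\end{proof}

\section{Lower Tail Bounds}

We first construct the network for the main result
(Section~\ref{sec:network}). We then show that it is likely to have two almost
optimal circulations that differ along a long path (Section~\ref{sec:ties}), and
that BP alternates between them for a long time (Section~\ref{sec:osc}).
Section~\ref{sec:main} combines these facts. Section~\ref{sec:two} gives a
separate construction for capacity two.

\subsection{The Network}\label{sec:network}

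Let $J\ge21$ be odd, let $\ell=J^2$, and let $1\le M\le\ell^2$ be an integer. Put
\[
 U=JM,\qquad N=4\ell,\qquad K=12N.
\]
The network consists of a \emph{core} and a \emph{driver}. The core has two
special nodes $\alpha,\beta$ and the following parts.
\begin{description}
\item[Rails.] There are two directed paths with $9J$ edges each, one through
$s_0,s_1,\dots,s_J$ and one through $r_J,\dots,r_1,r_0$. \emph{Segment} $j$ of a
rail consists of the nine edges between its nodes with indices $j-1$ and $j$.
These edges have the interval $[0,(J-j+1)M]$.
\item[Rungs.] For $1\le j\le J$, there are two rungs of index $j$, each with the
interval $[0,M]$. They are $(s_j,\alpha)$ and $(\beta,r_j)$ for odd $j$, and
$(s_j,\beta)$ and $(\alpha,r_j)$ for even $j$.
\item[Routes.] Let $H$ be a simple bipartite graph with $M$ edges, no isolated
nodes, and sides $V_1,V_2$ of size at most $\ell$. Its edges are directed from
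$V_1$ to $V_2$ and have the interval $[0,1]$. Each node $v$ of $H$ has a
\emph{spoke} with the interval $[0,\deg_H(v)]$, namely $(\alpha,v)$ for
$v\in V_1$ and $(v,\beta)$ for $v\in V_2$. An edge of $H$ and its two spokes
form a \emph{route} from $\alpha$ to $\beta$.
\item[Return path.] A path $P$ of $\ell$ arcs, each with the interval $[0,U]$,
leads from $r_0$ to $s_0$. Its arcs are alternately forward and reverse arcs of
their edges, starting with a forward arc. Their costs thus alternate in sign.
\end{description}
The core has at most $3\ell+18J+3\le N$ nodes and at most $M+N$ edges. It is
bipartite. A proper coloring $\chi$ with values modulo $2$ is determined by
$\chi(s_j)=j$, $\chi(r_j)=j+1$, $\chi(\alpha)=0$, and $\chi(\beta)=1$.

The driver is a directed cycle that meets the core only in $s_0$. Starting from
$s_0$, its edges are
\[
 h_1,\dots,h_K,\ d,\ g_K,\dots,g_1 .
\]
We use the same names for their forward arcs. The intervals are $I_d=[0,1]$,
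$I_{g_i}=[-\kappa_i,\kappa_i]$, and $I_{h_i}=[-\kappa'_i,\kappa'_i]$, where
\[
 \kappa_i=2U(K+1-i),\qquad \kappa'_i=\kappa_i+(-1)^iU .
\]
Both sequences are positive and nonincreasing.

The edge costs are uniform on $[0,1/\phi]$ in the core and uniform on $[0,1]$ in
the driver. The network is simple and has minimum degree two. It has at most
$100\ell$ nodes and at most $M+100\ell+1$ edges.

\subsection{Average-Case Analysis of the Core}\label{sec:ties}

In this subsection we consider the core alone and multiply its costs by $\phi$,
so that they are uniform on $[0,1]$. Let $X$ be the cost of $P$, and let
$\theta_1\le\dots\le\theta_M$ be the costs of the routes, which lie in $[0,3]$.
The cost $X$ is spread over a range of order $J$. The rungs make flow pass
forwards and backwards through $H$, which produces many shifted copies of the
route costs across this range. Reusing a subnetwork in this way goes back to
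Zadeh~\cite{Zadeh}. Brunsch et al.~\cite{SSP} have applied it to a random
bipartite graph in their lower bound for the successive shortest path algorithm.

Let $\sigma_j$ be the cost of the rail from $s_0$ to $s_j$ plus the cost of the
rung at $s_j$. Let $\rho_j$ be the cost of the rung at $r_j$ plus the cost of
the rail from $r_j$ to $r_0$. We call an odd index $j$ with $3\le j\le J-2$
\emph{separated} if, on both rails, each of the segments $j$ and $j+1$ costs at
least $4$. The median cost of a segment is $4.5$, so this has probability at
least $1/16$. For separated $j$, we have
\begin{equation}\label{eq:sep}
 \sigma_k\le\sigma_j-3\ \text{ for }k<j,\qquad
 \sigma_k\ge\sigma_j+3\ \text{ for }k>j,
\end{equation}
and the same holds for $\rho$.

For odd $j$ and $0\le i\le M$, define a circulation $x^{j,i}$ as follows. The
rungs of index less than $j$ carry $M$ units, those of index $j$ carry $i$
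units, and the others are empty. The $i$ cheapest routes carry one unit each.
The rails carry the sums that the rungs require, and $P$ carries $(j-1)M+i$
units. Flow is conserved at $\alpha$ and $\beta$ because there are equally many
odd and even indices in $\{1,\dots,j-1\}$.

\begin{lemma}\label{lem:tie}
Let $j$ be separated, let $1\le i\le M$, and suppose that
$|X+\sigma_j+\rho_j+\theta_i|\le\delta$. Then $x^{j,i-1}$ and $x^{j,i}$ are both
$(\delta/\ell)$-optimal in the core.
\end{lemma}

\begin{proof}
Put $\pi(s_0)=0$, $\pi(\alpha)=\sigma_j$, $\pi(\beta)=\sigma_j+\theta_i$, and
$\pi(r_0)=\sigma_j+\theta_i+\rho_j$. Extend $\pi$ so that all rail edges and
spokes have reduced cost zero.

The edge of $H$ on route $k$ has reduced cost $\theta_k-\theta_i$. The rungs of
index $k$ have reduced costs $\sigma_k-\sigma_j$ and $\rho_k-\rho_j$ for odd
$k$, and these expressions minus $\theta_i$ for even $k$. By \eqref{eq:sep},
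they are nonpositive for $k<j$, zero for $k=j$, and nonnegative for $k>j$. So,
for both circulations, all residual arcs off the return path have nonnegative
reduced cost. The reduced costs along $P$ sum to $X+\sigma_j+\rho_j+\theta_i$.
Choose the potentials of the inner nodes of $P$ so that these $\ell$ reduced
costs are equal. Each then has absolute value at most $\delta/\ell$.
\end{proof}

Let $\mathsf E_\delta$ be the event that the hypothesis of Lemma~\ref{lem:tie}
holds for some $j$ and $i$.

\begin{lemma}\label{lem:prob}
There are absolute constants $\gamma>0$ and $J_0$ such that
$\prob(\mathsf E_\delta)\ge\gamma M\delta$ whenever $J\ge J_0$ and
$0<\delta\le1/(8M)$.
\end{lemma}

\begin{proof}
Let $A=\bigcup_i[\theta_i-\delta,\theta_i+\delta]$. Every route has its own edge
of $H$. Hence the costs of two given routes are within $2\delta$ of each other
with probability at most $4\delta$. With probability at least
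$1-4M\delta\ge1/2$, the interval of a given route is therefore disjoint from all
others. So the expected length of $A$ is at least $M\delta$.

Let $Z$ be the union of the sets $\sigma_j+\rho_j+A$ over all separated $j$.
These sets are disjoint, because their offsets differ by at least $6$ by
\eqref{eq:sep} and $A\subseteq[-1,4]$. The number of separated indices is
independent of $A$ and has expectation at least $(J-3)/32$. Thus $Z$ has
expected length at least $JM\delta/64$. Moreover, $Z\subseteq[-20J,20J]$, the
set $Z$ is independent of $X$, and $\mathsf E_\delta$ is the event $-X\in Z$.

The variable $X-1/2$ is a sum of $J^2$ independent variables that are uniform on
$[-1/2,1/2]$. By the local limit theorem for bounded
densities~\cite[Chapter~VII]{Petrov}, the density of $(X-1/2)/J$ converges
uniformly to the centered normal density with variance $1/12$. So there is
$\gamma_0>0$ such that, for all large $J$, the density of $X$ is at least
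$\gamma_0/J$ on $[-20J,20J]$. Conditioning on $Z$ gives
$\prob(\mathsf E_\delta)\ge\gamma_0M\delta/64$.
\end{proof}

\subsection{Oscillation of the Estimates}\label{sec:osc}

We return to the whole network and the unscaled costs. Put
$S_t=c_{g_1}+\dots+c_{g_t}$ and $S'_t=c_{h_1}+\dots+c_{h_t}$. Let $\mathsf D$ be
the event that all driver costs are positive, $S_{6N}>3N$, and $S'_{6N}>3N$. By
symmetry, $\prob(\mathsf D)=1/4$. Throughout this subsection we assume that
$\mathsf D$ occurs. The driver acts on the core through the two arcs $g_1$ and
$\bar h_1$ that enter $s_0$.

\begin{lemma}\label{lem:driver}
The driver has the following properties.
\begin{enumerate}[(a)]
\item If $6N\le t\le K$ and $|p|\le3N$, then
$Y^t_{g_1}(p)+Y^t_{\bar h_1}(p)=(-1)^tU$.
\item If $t>K$ and $|p|\le3N$, then $Y^t_{g_1}(p)=Y^t_{\bar h_1}(p)=0$.
\item If $t\le K$, then the estimate in iteration $t$ is infeasible.
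\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\le K$. Unfold \eqref{eq:rec} along the two halves of the driver. Since
the intervals grow towards $s_0$, clipping has no effect, and
\begin{equation}\label{eq:ramps}
 Y^t_{g_1}(p)=\begin{cases}\kappa_t&p\ge S_t,\\-\kappa_t&p<S_t,\end{cases}
 \qquad
 Y^t_{\bar h_1}(p)=\begin{cases}\kappa'_t&p\ge-S'_t,\\
   -\kappa'_t&p<-S'_t.\end{cases}
\end{equation}
Under the assumptions of (a), the sum is $\kappa'_t-\kappa_t=(-1)^tU$.

For (b), note that every circulation is constant on the driver, with a value in
$[0,1]$. So $x^\star$ vanishes there, and $\bar d$ is not residual. By
\eqref{eq:range}, we can certify the optimality of $x^\star$ on the core by
potentials with $\pi(s_0)=0$ and $|\pi|<N$. Extend them so that all $g_i$ and
$h_i$ have reduced cost zero. Then $\pi$ has its maximum $S'_K$ at the tail of
$d$ and its minimum $-S_K$ at the head of $d$, and all residual arcs have
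nonnegative reduced cost. Hence every residual walk that ends at the tail of
$d$, or starts at the head of $d$, has nonnegative cost.

Now consider a residual walk with more than $K$ arcs. It cannot start with
$\bar g_1$ or end with $\bar h_1$, since it would contain $\bar d$. If it ends
with $g_1$, then it ends with $d,g_K,\dots,g_1$ and costs at least $S_K>3N$. If
it starts with $h_1$, then it starts with $h_1,\dots,h_K,d$ and costs at least
$S'_K>3N$. Lemma~\ref{lem:trace} now gives (b).

For (c), we show that the estimate on $g_1$ is negative. This is clear for
$t=1$. For $2\le t\le K$, put $p=-c_{g_1}-S'_{t-1}$. The two core arcs that
enter $s_0$ offer at least $-U$ together, and $\kappa'_{t-1}\ge3U$. So
\eqref{eq:rec} and \eqref{eq:ramps} give $Y^t_{\bar g_1}(p)\ge1$ and
$Y^t_{g_1}(0)\le-1$. Apply Lemma~\ref{lem:est} with $a=\bar g_1$, $y=1$, and
$q=0$.
\end{proof}

We call a core arc $a=(v,w)$ \emph{high} at time $t$ if $t+\chi(w)$ is even, and
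\emph{low} otherwise. If $a$ is high at time $t$, then its core predecessors are
high at time $t-1$, and $\bar a$ is low at time $t$. The same holds with high
and low exchanged. The driver forces the two classes to opposite extremes.

\begin{lemma}\label{lem:load}
Let $a$ be a core arc and $|p|\le2N$. Then $Y^{K+1}_a(p)$ equals $\max I_a$ if
$a$ is high at time $K+1$, and $\min I_a$ if it is low.
\end{lemma}

\begin{proof}
Call $a$ \emph{$k$-driven} if, for all $6N+k\le t\le K+1$ and $|p|\le3N-k$, the
value $Y^t_a(p)$ is $\max I_a$ when $a$ is high and $\min I_a$ when $a$ is low.
We show that all core arcs are $N$-driven. One application of \eqref{eq:rec}
advances the time by one and shifts the price by at most one, so it increases
$k$ by one.

Each of the two core arcs that leave $s_0$ has exactly one core predecessor. The
two have the same interval, of length $U$. The arc is high at time $t$ exactly
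when $t-1$ is even. By Lemma~\ref{lem:driver}(a), the driver adds $U$ in this
case and $-U$ otherwise. So both arcs are $1$-driven.

The rails and $P$ together form one path $Q$ through $s_0$. For a core node
$v\notin\{s_0,\alpha,\beta\}$, we single out one arc $a_0$ that enters $v$. If
$v$ lies on $Q$, it is the arc of $Q$ that comes from the side of $s_0$. If $v$
lies in $H$, it is the arc along the spoke. Let $a_1,\dots,a_q$ be the arcs
other than $\bar a_0$ that leave $v$. By construction,
\[
 I_{a_0}=I_{a_1}+\dots+I_{a_q}.
\]
This identity gives two rules.
\begin{enumerate}[(i)]
\item If $a_0$ is $k$-driven, then $a_1,\dots,a_q$ are $(k+1)$-driven. In the
high case, the sum in \eqref{eq:rec} for $a_i$ is at least
$\max I_{a_0}-\sum_{j\ne0,i}\max I_{a_j}=\max I_{a_i}$. The low case is
symmetric.
\item If $\bar a_1,\dots,\bar a_q$ are $k$-driven, then $\bar a_0$ is
$(k+1)$-driven, because the endpoints add up.
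\end{enumerate}
Put $D=\ell+9J+1$. By rule (i), all arcs of $Q$ that point away from $s_0$ and
all rung arcs that enter $\alpha$ or $\beta$ are $D$-driven.

Let $v\in\{\alpha,\beta\}$. At least two rung edges are directed into $v$ and at
least two are directed out of $v$. So the rung arcs that enter $v$ offer at
least $2M$ in total when they are high, and at most $-2M$ when they are low. The
spoke arcs that enter $v$ offer between $-M$ and $M$ in total. Hence the total
over all entering arcs is at least $M$ or at most $-M$, respectively. For an arc
$a$ that leaves $v$, the sum in \eqref{eq:rec} is this total minus the offer of
$\bar a$. It is thus at least $M+\min I_a$ or at most $-M+\max I_a$,
respectively. As $I_a$ has length at most $M$, the arc $a$ is $(D+1)$-driven.

By rule (i), all arcs of $H$ are $(D+2)$-driven. By rule (ii), the spoke arcs
that enter $\alpha$ or $\beta$ are $(D+3)$-driven. Finally, apply rule (ii)
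along $Q$, starting from both of its ends. This shows that the arcs of $Q$ that
point towards $s_0$ are $2D$-driven. We have covered all core arcs, and
$2D\le N$.
\end{proof}

After time $K$, the two classes approach each other only slowly if there is an
almost optimal circulation to compare them with.

\begin{lemma}\label{lem:persist}
Let $x$ be an $\eps$-optimal circulation of the core, where $\eps>0$, and let
$K<t\le N/(2\eps)$. If a core arc $a$ is high at time $t$, then every minimizer
of $B^t_a$ is at least $x_a$.
\end{lemma}

\begin{proof}
Extend $x$ by zero to the driver. Choose potentials for $x$ on the core that
satisfy \eqref{eq:range}. Put $\lambda_t=N-(t-K-1)\eps$, so that
$N/2<\lambda_t\le N$ in the given range of $t$. We claim that every core arc
$a=(v,w)$ satisfies
\begin{equation}\label{eq:inv}
\begin{aligned}
 Y^t_a(\pi(w)-\lambda_t)&\ge x_a&&\text{if $a$ is high at time $t$,}\\
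 Y^t_a(\pi(w)+\lambda_t)&\le x_a&&\text{if $a$ is low at time $t$.}
\end{aligned}
\end{equation}
All prices here lie in $[-2N,2N]$. For $t=K+1$, the claim follows from
Lemma~\ref{lem:load}.

Let $t>K+1$, and suppose that the claim fails for a high arc $a$. By
Lemma~\ref{lem:trace}(b), $\bar a$ is residual and some $a'\prec a$ has
$Y^{t-1}_{a'}(\pi(w)-\lambda_t-c_a)<x_{a'}$. The reduced cost of $\bar a$ is at
least $-\eps$, so
\[
 \pi(w)-\lambda_t-c_a\ge\pi(v)-\lambda_{t-1}.
\]
By monotonicity, $Y^{t-1}_{a'}(\pi(v)-\lambda_{t-1})<x_{a'}$. This contradicts
the induction hypothesis if $a'$ is a core arc, and Lemma~\ref{lem:driver}(b) if
$a'\in\{g_1,\bar h_1\}$. If the claim fails for a low arc $a$, then $a$ is
residual by Lemma~\ref{lem:trace}(a). Hence
$\pi(w)+\lambda_t-c_a\le\pi(v)+\lambda_{t-1}$, and some $a'\prec a$ has
$Y^{t-1}_{a'}(\pi(v)+\lambda_{t-1})>x_{a'}$. This is a contradiction for the
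same reasons, and \eqref{eq:inv} follows.

Now let $a$ be high, so that $\bar a$ is low. Put $p=\pi(w)-\lambda_t$ and
$q=\pi(v)+\lambda_t$. Then $Y^t_a(p)\ge x_a$, $Y^t_{\bar a}(q)\le-x_a$, and
$q+c_a-p\ge2\lambda_t-N>0$. Lemma~\ref{lem:est} completes the proof.
\end{proof}

\subsection{Smoothed Analysis}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma'>0$ and $n_0$ with the following property.
For all $n\ge n_0$ and $n\le m\le n^2$, there is a simple network with at most
$n$ nodes, at most $m$ edges, and capacities $O(n^{3/2}m)$ such that, for every
$\phi\ge1$, some choice of cost densities bounded by $\phi$ gives
\[
 \prob(\tau>t)\ \ge\
 \prob(\text{the first $t$ estimates are all infeasible})\ \ge\
 \gamma'\min\Bigl\{1,\frac{n^2m\phi}{t}\Bigr\}
\]
for all integers $t\ge1$.
\end{theorem}

\begin{proof}
Let $J$ be the largest odd integer with $400J^2\le n$, and let
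$M=\min\{\lfloor m/2\rfloor,\ell^2\}$. Then $\ell=\Theta(n)$ and $M=\Theta(m)$.
The network of Section~\ref{sec:network} has at most $n$ nodes and at most $m$
edges. Its capacities are at most $4UK=O(n^{3/2}m)$. Given $t$, put
\[
 T=\max\{t,\lceil4N\ell M\phi\rceil\},\qquad
 \delta=\frac{N\ell\phi}{2T}\le\frac1{8M}.
\]
The events $\mathsf D$ and $\mathsf E_\delta$ are independent. By
Lemma~\ref{lem:prob}, both occur with probability at least
\[
 \frac{\gamma M\delta}{4}=\frac{\gamma N\ell M\phi}{8T}
 =\Omega\Bigl(\min\Bigl\{1,\frac{n^2m\phi}{t}\Bigr\}\Bigr).
\]

Assume that they do. By Lemma~\ref{lem:driver}(c), the first $K$ estimates are
infeasible. Undoing the scaling in Lemma~\ref{lem:tie}, we obtain two
$\eps$-optimal circulations of the core with $\eps=\delta/(\ell\phi)=N/(2T)$.
Their values on $P$ are consecutive integers $y-1$ and $y$.

Consider an iteration in $\{K+1,\dots,T\}$ and an arc $a$ of $P$. If $a$ is
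high, apply Lemma~\ref{lem:persist} to $a$ and the second circulation. It shows
that the estimate on $a$ is at least $y$. If $a$ is low, apply the lemma to
$\bar a$ and the first circulation. It shows that the estimate on $a$ is at most
$y-1$. High and low arcs alternate along $P$. So the estimate violates flow
conservation at every inner node of $P$.
\end{proof}

Together with the upper bound \eqref{eq:old} of Brunsch et al., this determines
the tail.

\begin{corollary}\label{cor:tight}
Let $n\ge n_0$, $n\le m\le n^2$, $\phi\ge1$, and $t\ge1$. The supremum of
$\prob(\tau>t)$ over all instances with at most $n$ nodes, at most $m$ edges,
and densities bounded by $\phi$ is $\Theta(\min\{1,n^2m\phi/t\})$, with absolute
constants. The same holds for simple networks.
\end{corollary}

Large capacities cannot be avoided in Theorem~\ref{thm:main}. Letting
$t\to\infty$ in Theorem~\ref{thm:upper} shows that any networks with this tail
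for all $t$ have average capacity $\Omega(n)$.

\subsection{Networks with Capacity Two}\label{sec:two}

We finally show that the quadratic term in Theorem~\ref{thm:upper} is needed.
Here the error travels back and forth on a long path and is reflected at both
ends with little loss.

Let $\phi\ge16$, let $M\ge2$, and let $\ell=2k-1$ be large. Take a directed path
$v_0,\dots,v_\ell$ whose edges have the interval $[-1,1]$ and costs uniform on
$[1/16,1/8]$. At each end $v$, add a node $v'$ and a \emph{bundle} of $M$
parallel edges $(v,v')$ of capacity one, which must carry one unit in total. We
record the actual flow, in $[0,1]$, on the bundle edges. This adds $1$ to the
sum in \eqref{eq:rec} for arcs that leave $v$, and $-1$ for arcs that leave
$v'$. Every feasible solution is zero on the path.

With probability $1/M$, a bundle edge is \emph{cheap}, and its cost is uniform
on $[0,1/(M\phi)]$. Otherwise it is \emph{expensive}, and its cost is uniform on
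$[1/2,1]$. All densities are at most $\phi$. For $0<\delta\le1/(M\phi)$, let
$\mathsf G_\delta$ be the event that each bundle has exactly two cheap edges and
that their costs differ by at most $\delta$. A bundle has exactly two cheap
edges with probability $\frac12(1-1/M)^{M-1}\ge1/6$. Hence
$\prob(\mathsf G_\delta)\ge(M\phi\delta/6)^2$.

We say that a path arc $a$ \emph{switches in} $[p^-,p^+]$ at time $t$ if
$Y^t_a(p)=-1$ for $p<p^-$ and $Y^t_a(p)=1$ for $p>p^+$.

\begin{lemma}\label{lem:reflect}
Assume $\mathsf G_\delta$, and let $a$ be the path arc that enters an end $v$.
At times $1,2,3$, the arc $\bar a$ switches in $c_{\bar a}+[-1,1]$. Suppose that
$a$ switches in $[p_i^-,p_i^+]$ at each time $i\le t$, where $p_i^+\ge-1/4$ for
$i\le2$ and $p^+_i\ge p^+_{i-2}-1/4$ for $i\ge3$. Then $\bar a$ switches in
$c_{\bar a}+[p^-_t-\delta,p^+_t+\delta]$ at time $t+3$.
\end{lemma}

\begin{proof}
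Let $e$ range over the forward arcs of the bundle. At times $1$ and $2$, all
arcs $\bar e$ offer $0$ at prices above $1$, and $-1$ at prices below $-1$.
Together with the formula for $Y^1_{\bar a}$, this gives the first claim.

We show by induction on $i\le t$ that $Y^i_{\bar e}(p)=0$ for expensive $e$ and
$p>p^+_i$. For $i\le2$, this follows from Lemma~\ref{lem:rec}, because
$p+c_e>1/4$ exceeds the cheap costs. Suppose that it holds for $i$. Then each
cheap $e$ has $Y^{i+1}_e(p)=1$ for $p>p^+_i+c_e$: the constant and the arc $a$
contribute $1$ each to the sum, and the other cheap edge contributes at least
$-1$. Hence any $e$ has $Y^{i+2}_{\bar e}(p)=0$ as soon as
$p+c_e>p^+_i+c_{e'}$ for a cheap $e'\ne e$. For expensive $e$, this holds if
$p>p_i^+-1/4$, which is the statement for $i+2$. For all $e$, it holds if
$p>p^+_i+\delta$.

In the other direction, every $e$ has $Y^{i+1}_e(p)=0$ for $p<p^-_i+c_e$,
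because the offer $-1$ of $a$ cancels the constant. So both cheap edges have
$Y^{i+2}_{\bar e}(p)=-1$ for $p<p^-_i-\delta$. Thus
$1+\sum_eY^{t+2}_{\bar e}(p)$ is $1$ for $p>p_t^++\delta$ and at most $-1$ for
$p<p^-_t-\delta$. One more application of \eqref{eq:rec} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:two}
Let $n$ be sufficiently large, $m\ge n$, and $\phi\ge16$. There is an instance
with at most $n$ nodes, at most $m$ possibly parallel edges, capacities at most
two, and densities bounded by $\phi$ such that
$\prob(\tau>t)=\Omega(\min\{1,(n^2m\phi/t)^2\})$ for all $t\ge1$.
\end{theorem}

\begin{proof}
Take the network above with $\ell=\Theta(n)$ and $M=\Theta(m)$, and assume
$\mathsf G_\delta$. Let $\pi(v_i)$ be the cost of the path from $v_0$ to $v_i$,
and let $\pi(v')=\pi(v)$ at both ends. Let $(w_i)_{i\in\mathbb Z}$ be the tour of
period $2\ell+4$ that starts at $w_0=v_0$ and reads
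\[
 v_0,v_1,\dots,v_\ell,v'_\ell,v_\ell,\dots,v_1,v_0,v'_0 .
\]
For a path arc $a=(w_{i-1},w_i)$, put $z^t_a=\pi(w_i)-\pi(w_{i-t})$. Put
$\eps_t=1+\delta t/\ell$. We claim that $a$ switches within distance
$\eps_t+\delta$ of $z^t_a$ at time $t$, and within distance $\eps_t$ if $a$
enters an end.

We use induction on $t$. At an inner node of the path, \eqref{eq:rec} only
shifts the price, in accordance with $z$. So we can trace $a$ back, without
changing the error, to a path arc at time $1$ or to a path arc that leaves an
end at some time $t'\le t$. In the first case the error is zero. In the second
case, Lemma~\ref{lem:reflect} bounds it by $1$ if $t'\le3$, and by
$\eps_{t'-3}+\delta$ otherwise. The lemma applies because $z$ starts at zero and
changes by at most $1/8$ per time step, while $\eps_t$ increases. If $a$ enters
an end, then $t'-3=t-\ell-2$, and so $\eps_{t'-3}+\delta\le\eps_t$. This proves
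the claim.

Let $a=(v_{k-1},v_k)$ be the middle arc, and let
$t\equiv k+\ell+2\pmod{2\ell+4}$. Then
\[
 z^t_a=\pi(v_k)-\pi(v_\ell)\le-\frac{\ell-1}{32},\qquad
 z^t_{\bar a}=\pi(v_{k-1})-\pi(v_0)\ge\frac{\ell-1}{32}.
\]
Choose $\delta=\min\{1/(M\phi),\ell^2/(64t)\}$. Then
$\eps_t+\delta\le2+\ell/64<(\ell-1)/32$ for large $\ell$. Hence $Y^t_a(0)=1$ and
$Y^t_{\bar a}(0)=-1$. By Lemma~\ref{lem:est}, the estimate on $a$ is $1$, which
is wrong. Therefore
\[
 \prob(\tau>t)\ge\frac1{36}\min\Bigl\{1,\frac{\ell^2M\phi}{64t}\Bigr\}^2 .
\]
Rounding an arbitrary $t$ up to the required residue class changes this bound by
at most a constant factor.
\end{proof}

\end{document}
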